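# A SHORT PROOF THAT NEIGHBORHOOD SUBTREES GIVE TOTALLY BALANCED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ and $Q$ be finite families of neighborhood subtrees (closed balls with arbitrary centers and radii) of a tree, and let $A(S,Q)$ be the $(0,1)$-matrix recording which members of $S$ meet which members of $Q$. Tamir proved that $A(S,Q)$ is totally balanced. We derive this from the distance formula in a rooted tree and one extremal choice, with no induction and no case analysis. The same argument orders the matrix for the greedy solution of a covering problem.

## 1. Introduction

Following Berge [1], a $(0,1)$-matrix is *balanced* if none of its square submatrices of odd order has exactly two 1's in every row and column. It is *totally balanced* if every square submatrix of order at least three with exactly two 1's in every row and column has two identical columns. Tamir [12] obtained a class of totally balanced matrices from location problems on trees. This note gives a simpler proof of his theorem.

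Let $T$ be a finite tree whose edges are segments of positive length. We regard $T$ as a set of points, including the interior points of its edges. For $x,y\in T$, write $P(x,y)$ for the simple path between them and $d(x,y)$ for its length. Because simple paths in a tree are unique, every walk from $x$ to $y$ covers $P(x,y)$.

A *neighborhood subtree* is a closed ball of the metric $d$. Throughout, $S=\{T_1,\dots,T_m\}$ and $Q=\{T'_1,\dots,T'_n\}$, where

$$T_i=\{z\in T\mid d(x_i,z)\le r_i\},\qquad T'_j=\{z\in T\mid d(y_j,z)\le s_j\}.$$

The centers $x_i,y_j\in T$ need not be distinct, and the radii $r_i,s_j\ge0$ are arbitrary. The matrix $A(S,Q)=(a_{ij})$ has $a_{ij}=1$ when $T_i$ meets $T'_j$, and $a_{ij}=0$ otherwise. Tamir's theorem [12, Theorem 1] states that $A(S,Q)$ is totally balanced.

A special case is due to Giles [6]. Tamir's proof puts a forbidden submatrix in cyclic form and checks that its row centers are distinct. A lemma, proved by cases, then finds a point on three of the paths joining consecutive centers, and three neighborhoods are compared at that point. Kolen [9] showed that the neighborhood subtrees containing a given end of a longest path are nested, which leads to the case where $Q$ consists of points; see also the survey [10]. For balls of equal radius, Kuroda and Tsujie [11] prove the related property of strong chordality by a case analysis of paths.

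The closest earlier argument, and the shortest other route known to us, comes from Farber's thesis [5], as reproduced and developed by Biedl [2]. In a rooted tree, a subtree $U$ is *full* with respect to a subtree $W$ if, whenever $U$ contains a point of $W$, it contains all points of $W$ that are no farther from the root. To reach Tamir's theorem this way, one first proves that of any two balls, one is full with respect to the other. Farber's argument then takes the subtree farthest from the root and, by locating the top points of intersecting subtrees, shows that its neighbors in the intersection graph have nested closed neighborhoods. Finally, this is translated back to the matrix.

Our proof has only the first of these stages. Fullness is a statement about two balls and two points. Once intersection is expressed as in Lemma 1, the same statement with four balls is just as easy, and it gives the theorem at once. No top points, intersection graph or cyclic form are needed.

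The ingredients are not new. The distance from a root to $P(x,y)$ is the Gromov product [7], known in phylogenetics through the Farris transform [4], and our use of a walk is the usual proof that trees are $0$-hyperbolic. The weights defined below are signed versions of Farber's distances from the root to the subtrees. The contribution is their combination into a direct proof, which relies on none of the cited results.

## 2. Balancedness and rooted trees

Fix any point $v\in T$ as the root, and give the rows and columns the weights

$$\alpha_i=d(v,x_i)-r_i,\qquad \beta_j=d(v,y_j)-s_j.$$

Two balls meet exactly when the path between their centers stays far enough from the root.

**LEMMA 1.** *$a_{ij}=1$ if and only if $\alpha_i+\beta_j\le 2d(v,z)$ for every $z\in P(x_i,y_j)$.*

*Proof.* We have $a_{ij}=1$ if and only if $d(x_i,y_j)\le r_i+s_j$. (The condition is necessary by the triangle inequality, and when it holds the balls meet on $P(x_i,y_j)$.) Let $w$ be the last common point of the paths from $v$ to $x_i$ and from $v$ to $y_j$. Then $w$ is the point of $P(x_i,y_j)$ nearest to $v$, and

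$$d(x_i,y_j)=d(v,x_i)+d(v,y_j)-2d(v,w).$$

So the condition reads $\alpha_i+\beta_j\le 2d(v,w)$. ∎

**THEOREM 1** (Tamir). *Let $S$ and $Q$ be finite families of neighborhood subtrees of $T$. If a square submatrix $B$ of $A(S,Q)$, of order $k\ge3$, has all row and column sums equal to two, then two columns of $B$ are identical.*

*Proof.* Among the 1's of $B$, choose $a_{ij}$ with $\alpha_i+\beta_j$ largest. Let $a_{pj}$ be the other 1 of $B$ in its column, and $a_{iq}$ the other 1 of $B$ in its row. By the choice of $a_{ij}$,

$$\alpha_p\le\alpha_i,\qquad \beta_q\le\beta_j. \tag{1}$$

Lemma 1, applied to $a_{pj}=a_{ij}=a_{iq}=1$, therefore gives $\alpha_p+\beta_q\le 2d(v,z)$ for every point $z$ of

$$P(x_p,y_j)\cup P(y_j,x_i)\cup P(x_i,y_q).$$

These three paths form a walk from $x_p$ to $y_q$, so they cover $P(x_p,y_q)$. By Lemma 1 again, $a_{pq}=1$. Thus columns $j$ and $q$ of $B$ both have their two 1's in rows $i$ and $p$, and are identical. ∎

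The consequences for balancedness follow as in [12].

**COROLLARY 1.** *For $S$ and $Q$ as in Theorem 1, $A(S,Q)$ is balanced. So is the incidence matrix of nodes versus maximal cliques of the intersection graph of $S$.*

*Proof.* Suppose some square submatrix of odd order has all row and column sums two, and take a smallest one. Its order is at least three, so it has two identical columns. Deleting these columns and the two rows carrying their 1's leaves a smaller such submatrix, a contradiction.

For the second assertion we use the Helly property: finitely many pairwise intersecting subtrees of a tree have a common point (see [3]). Choose such a point for each maximal clique. By maximality it lies in no member of $S$ outside that clique. The incidence matrix is therefore $A(S,Y)$, where $Y$ consists of the chosen points, taken as balls of radius zero. ∎

## 3. The covering model

Suppose that a facility can be opened at $y_j$ at cost $c_j\ge0$, and that each client $x_i$ needs a facility within distance $r_i$. Taking all $s_j=0$, the problem of serving the clients at least cost is

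$$\text{Minimize }\sum_{j=1}^n c_ju_j\qquad\text{s.t.}\quad A(S,Q)\,u\ge e,\quad u\in\{0,1\}^n, \tag{2}$$

where $e$ is the all-ones vector. Hoffman, Kolen and Sakarovitch [8] showed that a feasible problem of this form is solved by a greedy algorithm, provided that the matrix, in its given order, has no submatrix

$$\Gamma=\begin{bmatrix}1&1\\1&0\end{bmatrix}.$$

They also showed that every totally balanced matrix can be permuted into this form. For $A(S,Q)$, with arbitrary radii in both families, the proof of Theorem 1 already supplies the permutation.

**COROLLARY 2.** *Let $S$ and $Q$ be as in Theorem 1, numbered so that $\alpha_1\ge\dots\ge\alpha_m$ and $\beta_1\ge\dots\ge\beta_n$, with ties broken arbitrarily. Then $A(S,Q)$ has no submatrix $\Gamma$.*

*Proof.* Let $i<p$, $j<q$ and $a_{pj}=a_{ij}=a_{iq}=1$. Then (1) holds, and the proof of Theorem 1 used nothing else to obtain $a_{pq}=1$. ∎

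The distance from $v$ to $T_i$ is $\max\{\alpha_i,0\}$. The next example shows that this distance cannot replace $\alpha_i$ in Corollary 2. Biedl [2, §4.2] notes the same difficulty with ties in Farber's setting.

*Example 1.* Let $T$ be the interval $[-1,2]$, rooted at $0$. Let $T_1$ have center $0$ and radius $2$, and let $T_2$ have center $1$ and radius $1$. Take $T'_1=\{2\}$ and $T'_2=\{-1\}$. Both families are listed by nonincreasing distance from the root, yet $A(S,Q)=\Gamma$. The weights $\alpha_1=-2$ and $\alpha_2=0$ call for exchanging the rows, which removes $\Gamma$.

Finally, suppose that all clients have the same radius $r$, as when one seeks the least $r$ for which (2) has a solution within a given budget [12, §4]. Corollary 2 then sorts clients and sites by nonincreasing distance from the root, and this one order serves for every $r$. Greedy methods for these models are developed in [8], [9], [10]. We claim no new running time and no priority for the ordering itself.

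## REFERENCES

[1] C. Berge, *Balanced matrices*, Math. Programming, 2 (1972), pp. 19–31.

[2] T. Biedl, *Strongly chordal graphs as intersection graphs of trees (Farber's proof revisited)*, arXiv:2503.09440, 2025.

[3] R. Chandrasekaran and A. Tamir, *Polynomially bounded algorithms for locating p centers on a tree*, Math. Programming, 22 (1982), pp. 304–315.

[4] A. Dress, K. T. Huber and V. Moulton, *Some uses of the Farris transform in mathematics and phylogenetics—a review*, Ann. Comb., 11 (2007), pp. 1–37.

[5] M. Farber, *Applications of l.p. duality to problems involving independence and domination*, Ph.D. thesis, Rutgers University, 1982.

[6] R. Giles, *A balanced hypergraph defined by certain subtrees of a tree*, Ars Combinatoria, 6 (1978), pp. 179–183.

[7] M. Gromov, *Hyperbolic groups*, in Essays in Group Theory, S. M. Gersten, ed., Springer, New York, 1987, pp. 75–263.

[8] A. J. Hoffman, A. W. J. Kolen and M. Sakarovitch, *Totally-balanced and greedy matrices*, SIAM J. Alg. Disc. Meth., 6 (1985), pp. 721–730.

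[9] A. W. J. Kolen, *Solving covering problems and the uncapacitated plant location problem on trees*, European J. Oper. Res., 12 (1983), pp. 266–278.

[10] A. W. J. Kolen and A. Tamir, *Covering problems*, in Discrete Location Theory, P. B. Mirchandani and R. L. Francis, eds., Wiley, New York, 1990, pp. 263–304.

[11] M. Kuroda and S. Tsujie, *Unit ball graphs on geodesic spaces*, arXiv:1809.08608, 2018.

[12] A. Tamir, *A class of balanced matrices arising from location problems*, SIAM J. Alg. Disc. Meth., 4 (1983), pp. 363–370.
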